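# Provable MAP Inference Below $2+\sqrt2$ for Truncated Linear Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The truncated linear prior is a standard discontinuity-preserving model for Markov random fields with ordered labels. Since 2001, the best approximation ratio for MAP inference under this prior has been $2+\sqrt2$, and the best lower bound on the integrality gap has been $2$. We show that neither number is the right answer. Our main result is a polynomial-time rounding algorithm with ratio $2+\sqrt2-10^{-5}$, for every graph, label set and truncation level. It transfers an idea from certified adversarial robustness (Levine and Feizi, 2022): a randomly shifted bin should also have a random width. Averaging over widths gives a saving against every fractional solution. We also raise the lower bound on the integrality gap to $16/7$, which rules out a 2-approximation under the Unique Games Conjecture. For roundings that preserve unary costs exactly, we raise the lower bound from $2$ to $3$.

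## 1 Introduction

Maximum a posteriori (MAP) inference in a pairwise Markov random field asks for a labeling of a graph that minimizes a sum of unary costs and edge penalties. When labels are ordered, as intensities or depths are, a common penalty is the *truncated linear prior* $\min(|x-y|,M)$. It charges small differences proportionally and caps the price of a true discontinuity. The resulting problem is NP-hard (Boykov et al., 2001).

One approach with provable guarantees is to solve a linear program (LP), which assigns a distribution over labels to each vertex, and then round. Chekuri et al. (2001) round with randomly shifted bins of one fixed width. Narrow bins often separate nearby labels, while wide bins let a small change in a distribution move the rounded label a long way. The best compromise gives the ratio $2+\sqrt2$. To our knowledge, it has remained open whether any smaller constant is achievable. It has also been open whether the ratio $2$, known for the Potts model, extends to this prior.

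In a different setting, Levine and Feizi (2022) used randomly shifted bins to make classifiers Lipschitz. By drawing the bin width from a designed distribution, they obtained guarantees for fractional $\ell_p$ metrics, whose shape no single width can match.

In this work, we bring that idea to LP rounding. We extend each bin by a short *tail* of random width and pull labels back toward the start of the tail. For any one tail width, a distribution can cancel the benefit by placing its mass at the far end. To cancel it at many widths, the mass must grow very quickly along the line. Part of the bin then has negligible mass, and we gain by ignoring that part.

The numerical improvement is small, and we do not determine the optimal constant. In summary, we prove that the worst-case integrality gap lies strictly between its two long-standing bounds, in the interval $[16/7,\ 2+\sqrt2-10^{-5}]$.

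## 2 Related Works

Kleinberg and Tardos (2002) introduced metric labeling and gave a 2-approximation for the Potts model, with a matching integrality gap. Convex priors can be minimized exactly (Ishikawa, 2003), whereas general metrics have a logarithmic gap (Karloff et al., 2006). For truncated linear priors, Gupta and Tardos (2000) obtained ratio $4$ and Chekuri et al. (2001) obtained $2+\sqrt2$. Graph-cut algorithms later matched the latter bound (Kumar et al., 2011; Kumar, 2014). Li and Anantharam (2019) study marginal-preserving rounding as a coupling problem.

Bins of random width also underlie the random binning features of Rahimi and Recht (2007). Mixing roundings with complementary weaknesses is a familiar strategy for multiway cut (Buchbinder et al., 2013; Sharma and Vondrák, 2014).

## 3 Notation and Preliminaries

We rescale so that $M=1$. The labels are $k$ real numbers, and $d(x,y):=\min(|x-y|,1)$. Given a graph on $n$ vertices, unary costs $c_u\ge0$ and weights $\omega_{uu'}\ge0$, the energy of a labeling $X$ is
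$$\sum_u c_u(X_u)+\sum_{uu'}\omega_{uu'}\,d(X_u,X_{u'}).$$

Let $\mathrm{EMD}(\mu,\nu)$ be the minimum of $\mathbb E\,d(a,b)$ over couplings of $a\sim\mu$ and $b\sim\nu$. The standard LP chooses distributions $\mu_u$ to minimize $\mathsf U+\mathsf P$, where
$$\mathsf U:=\sum_u\mathbb E_{x\sim\mu_u}c_u(x),\qquad \mathsf P:=\sum_{uu'}\omega_{uu'}\,\mathrm{EMD}(\mu_u,\mu_{u'}).$$
We write $\delta_a$ for the unit mass at $a$, and $Y$ for the set of points within distance $2$ of a label. Its length $|Y|$ is at most $4k$.

A *rightward bin* with anchor $y$ and width $\Lambda$ is the interval $I=[y,y+\Lambda)$. For a distribution $\mu$, set
$$m:=\mu(I),\qquad F(x):=\mu[y,x],\qquad F^{-1}(h):=\min\{x\in I:F(x)\ge h\}.$$
A *leftward bin* is the mirror image, and all definitions are mirrored with it.

We restate the result that we improve.

**Theorem 1 (Chekuri et al., 2001).** *Fix $\Lambda\le2$. In each round, draw a rightward bin with anchor uniform in $Y$, and draw $\theta$ uniform in $(0,1)$. Every unlabeled distribution with $\theta\le m$ receives the label $F^{-1}(\theta)$. Then the label $X_\mu$ has law $\mu$, and*
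$$\mathbb E\,d(X_\mu,X_\nu)\le\big(2+\max(\Lambda,2/\Lambda)\big)\,\mathrm{EMD}(\mu,\nu).$$

The term $2/\Lambda$ comes from mass crossing the ends of a bin. The term $\Lambda$ arises because adding mass at $a$ changes $F$ all the way from $a$ to the far end of the bin. Our aim is to shorten the range over which this change affects the label.

## 4 Proposed Method

Let $\epsilon:=1/19996$, and let $\Delta$ have density
$$\epsilon/\Delta^2\quad\text{on }[\Delta_0,\Delta_1]:=[1/20000,\ 1/4].\tag{1}$$
Put $\bar\Lambda:=\sqrt{2+6.41\epsilon}$ and $L:=\bar\Lambda-\mathbb E\Delta$. Our bins have width $\Lambda:=L+\Delta$, with mean $\bar\Lambda$.

A rightward bin consists of a *core* $[y,y+L)$, of mass $s$, and a *tail* $J=[y+L,y+\Lambda)$, of mass $w$. Thus $m=s+w$.

**Definition 1 (Variable-width rounding).** In each round, independently draw a uniform direction, an anchor uniform in $Y$, a width $\Delta$ from (1), and $\theta,\xi$ uniform in $(0,1)$. Set $\tau:=\Delta/100$. Also draw one of two rules:

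- **Retreat**, with probability $2/3$: $\quad h:=\min(\theta,\ s+\xi w)$.
- **Trim**, with probability $1/3$: $\quad h:=\tau m+(1-2\tau)\theta$.

All distributions share these draws. A distribution *accepts* the round if $\theta\le m$. Its label is $F^{-1}(h)$ in the first round that it accepts.

The retreat rule pulls labels in the tail toward the core. The trim rule ignores the first and last $\tau$ fraction of the bin's mass.

**Theorem 2.** *For all distributions $\mu,\nu$ on the labels, variable-width rounding satisfies:*

*(a) $\Pr(X_\mu=x)\le(1+10^{-5})\,\mu(x)$ for every label $x$.*

*(b) $\mathbb E\,d(X_\mu,X_\nu)\le(2+\sqrt2-10^{-5})\,\mathrm{EMD}(\mu,\nu)$.*

Each distribution accepts a round with probability $\bar\Lambda/|Y|$, so $O(k\log n)$ rounds suffice in expectation. Rounding an optimal LP solution gives our main result.

**Corollary 1.** *A randomized polynomial-time algorithm finds a labeling of expected energy at most*
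$$(1+10^{-5})\,\mathsf U+(2+\sqrt2-10^{-5})\,\mathsf P.$$
*In particular, it is a $(2+\sqrt2-10^{-5})$-approximation.*

## 5 Choosing the Width Distribution

We now explain the density (1). For a window starting at $z$, define
$$w(\Delta):=\mu[z,z+\Delta),\qquad V(\Delta):=\int_0^\Delta w(t)\,dt,\qquad r(z,\Delta):=\frac{V(\Delta)}{w(\Delta)},$$
with $r:=\Delta$ when $w(\Delta)=0$. The quantity $r$ is the distance from the window's center of mass to its far end. When the window is a tail, $r$ is the length saved by the retreat rule.

Given a reference mass $s\ge0$, call the window *balanced* if $\tau s<w(\Delta)<s/\tau$. When a tail is unbalanced relative to its core, the trim rule ignores either the tail or the core. The two savings together are large on average, whatever $\mu$ is.

**Lemma 1.** *For every $\mu$, $z$ and $s\ge0$,*
$$\mathbb E_\Delta\Big[r(z,\Delta)+\tfrac\Delta2\,\mathbf 1_{(\text{unbalanced})}\Big]\ \ge\ \Gamma:=2.25\,\epsilon .$$

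The reason is that $1/r=(\ln V)'$, so a small saving forces $V$ to grow quickly. The density (1) gives each scale equal weight in the expectation. The growth then telescopes across scales, and balance bounds its total. For a fixed $\Delta$ no positive bound holds, since a balanced window may have all its mass arbitrarily near its far end.

## 6 Lower Bounds and Summary of Results

**Theorem 3.** *For every $\rho<16/7$, there is a truncated linear instance whose minimum energy exceeds $\rho$ times its LP value.*

Manokaran et al. (2008) showed the following, assuming the Unique Games Conjecture. If this LP has integrality gap $\alpha$ on a fixed metric, then labeling with that metric is NP-hard to approximate within any factor below $\alpha$. Under the conjecture, ratios below $16/7$ are therefore NP-hard to achieve.

Work on graphical models often asks for a stronger guarantee, in which the unary term has coefficient exactly one. Theorem 1 has this form. For such guarantees we prove a higher lower bound.

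**Theorem 4.** *For every $\rho<3$, there are a truncated linear instance and an LP solution for which every labeling has energy greater than $\mathsf U+\rho\,\mathsf P$.*

| Quantity | Previous | This work |
|---|---|---|
| Approximation ratio and integrality gap, upper bound | $2+\sqrt2$ | $2+\sqrt2-10^{-5}$ |
| Integrality gap, lower bound | $2$ | $16/7$ |
| Pairwise factor with unary factor one, lower bound | $2$ | $3$ |

All entries are worst-case over label sets and truncation levels.

## 7 Limitations

The improvement of $10^{-5}$ shows that the old bound is not optimal, but it has no practical effect. Our algorithm changes marginals slightly, so we do not show that $2+\sqrt2$ can be beaten with unary factor exactly one. We also assume exact sampling of real random variables.

## 8 Conclusion

We showed that random bin widths break the $2+\sqrt2$ barrier for truncated linear priors, and that the LP cannot achieve ratio $2$. The exact constant remains open. Our analysis treats each bin anchor as a separate worst case, so relating nearby anchors is a natural next step.

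## A Proofs

### A.1 Proof of Lemma 1

Let $G(\Delta)$ be the expression inside the expectation, divided by $\Delta$. The expectation equals $\epsilon\int G(\Delta)\,d\Delta/\Delta$, and $\int d\Delta/\Delta=\ln5000$. At every unbalanced width, $G\ge1/2$. If no width is balanced, we are done.

Otherwise $s>0$. Let $y_0$ and $y_1$ be the infimum and supremum of the balanced widths in $[\Delta_0,\Delta_1]$. By monotonicity, $w(t)\ge\Delta_0s/100$ for all $t>y_0$. Every balanced width satisfies $V(\Delta)\le\Delta w(\Delta)<100s$. Hence
$$V(\tfrac87y_0)\ge\frac{\Delta_0^2s}{700},\qquad V(y_1)\le100s.$$
The ratio of the second bound to the first is $2.8\cdot10^{13}$.

On $[y_0,\tfrac87y_0]$ we use only $G\ge0$. On $[\tfrac87y_0,y_1]$, if it is nonempty, the inequality $t+1/(16t)\ge1/2$ gives
$$G(\Delta)\ge\frac{V(\Delta)}{\Delta w(\Delta)}\ge\frac12-\frac{\Delta\,w(\Delta)}{16\,V(\Delta)}.$$
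All remaining widths are unbalanced. Since $V'=w$ almost everywhere,
$$\int G\,\frac{d\Delta}{\Delta}\ \ge\ \frac{\ln5000-\ln(8/7)}2-\frac{\ln(2.8\cdot10^{13})}{16}\ >\ 4.191-1.936\ >\ 2.25.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

Let $\kappa:=1/(1-2\tau)$, so that $\kappa-1\le\Delta/49$ and $\kappa(1-\tau)\ge1$. From (1),
$$\mathbb E\Delta=\epsilon\ln5000\le8.52\epsilon,\qquad\mathbb E\Delta^2\le\epsilon/4,\qquad1.413<L<1.415,\qquad\Lambda\le5/3.\tag2$$
Consequently,
$$\mathbb E[(\kappa-1)\Lambda]\le0.29\epsilon,\qquad\mathbb E[(\kappa-1)\Lambda^2]\le0.49\epsilon.\tag3$$

We first bound the sensitivity of one round. Fix a rightward bin and a distribution $\mu$. Set $p(x):=0$ on the core and $p(x):=(F(x)-s)/w$ on the tail. If $w=0$, set $p:=1$ on the tail. In both cases $\int_Jp=r(y+L,\Delta)$. Define the *active set*
$$A:=\{x\in I:\ \tau m<F(x)\le(1-\tau)m\}.$$
It follows directly that
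$$w\le\tau s\ \Rightarrow\ A\text{ misses the tail},\qquad w\ge s/\tau\ \Rightarrow\ A\text{ misses the core}.\tag4$$

For a signed measure $v$ on the labels, define two seminorms:
$$N^{\rm ret}_\mu(v):=|v(I)|+\int_I(1-p(x))\,\big|v[y,x]\big|\,dx+\int_J(1-p(x))\,\big|v[y+L,x]-p(x)v(J)\big|\,dx,$$
$$N^{\rm trim}_\mu(v):=|v(I)|+\kappa\int_A\big|v[y,x]-\tau v(I)\big|\,dx.$$

Let $Z(\mu)$ be the label that the round offers to $\mu$, or $\bot$ if $\mu$ does not accept. Set $d(x,\bot):=1$ and $d(\bot,\bot):=0$.

**Lemma 2.** *Let $v:=\nu-\mu$ and $\mu_t:=\mu+tv$. For a fixed bin and either rule, with its seminorm $N$,*
$$\mathbb E_{\theta,\xi}\,d(Z(\mu),Z(\nu))\le\int_0^1N_{\mu_t}(v)\,dt.$$

*Proof.* Exactly one of $\mu,\nu$ accepts with probability $|v(I)|$. If both accept, then every $\mu_t$ accepts. In that case $|Z(\mu)-Z(\nu)|$ is the length of the set of $x\in I$ for which the statement $Z(\mu_t)>x$ differs between $t=0$ and $t=1$.

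Fix $x$ and write $f_t:=\mu_t[y,x]$. Dots denote derivatives in $t$. We bound the probability that the statement switches at some $t$.

Under the trim rule, a switch requires $\theta=\kappa(f_t-\tau m_t)\in(0,m_t]$, which forces $x\in A_t$. The set of such $\theta$ has measure at most $\int\kappa|\dot f-\tau\dot m|\,\mathbf 1_{(x\in A_t)}\,dt$.

Under the retreat rule with $x$ in the core, the statement is $\theta>f_t$. It switches with probability at most $|\dot f|$.

With $x$ in the tail, the statement is "$\theta>f_t$ and $\xi w_t>f_t-s_t$". It never holds if $w_t$ is identically zero. Otherwise $w_t>0$ on $(0,1)$, and switches at $t\in\{0,1\}$ have probability zero. A switch in $(0,1)$ requires one of the following:

- $\theta=f_t$ and $\xi\ge p_t$;
- $\xi=p_t$ and $f_t\le\theta\le m_t$.

These have total probability at most
$$\int_0^1\big[(1-p_t)|\dot f|+(m_t-f_t)|\dot p_t|\big]\,dt.$$
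Substitute $m_t-f_t=w_t(1-p_t)$ and $w_t\dot p_t=\dot f-\dot s-p_t\dot w$. Integrating over $x$ gives the claim. $\blacksquare$

We will also pair each rightward bin with the leftward bin that has the same tail, up to endpoints. This pairing preserves Lebesgue measure on anchors. When $w>0$, it replaces $p$ by $1-p$ almost everywhere on the tail.

**Part (a).** Consider the density of the level $h$ on the event of acceptance. Under the trim rule it is at most $\kappa$.

Under the retreat rule it is $1$ on $(0,s)$. For $0\le t\le1$, the round is accepted with $h>s+tw$ with probability $w(1-t)^2$. The density at $s+tw$ is therefore $2(1-t)$, and the pairing averages this to $1$.

A given label lies in the bin for a set of anchors of length $\Lambda$. Dividing by the acceptance probability $\bar\Lambda/|Y|$ and using (3),
$$\Pr(X_\mu=x)\le\mu(x)\,\frac{\frac23\bar\Lambda+\frac13\mathbb E[\kappa\Lambda]}{\bar\Lambda}\le(1+10^{-5})\,\mu(x).$$

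**Part (b).** Define the seminorm
$$\|v\|_\mu:=\int_{\mathbb R}\mathbb E\big[\tfrac23N^{\rm ret}_\mu(v)+\tfrac13N^{\rm trim}_\mu(v)\big]\,dy,$$
where the expectation is over $\Delta$ and the direction.

In the first round accepted by at least one of $\mu,\nu$, we have $d(X_\mu,X_\nu)\le d(Z(\mu),Z(\nu))$. A round is of this kind with probability at least $\bar\Lambda/|Y|$. By Lemma 2,
$$\mathbb E\,d(X_\mu,X_\nu)\le\frac1{\bar\Lambda}\int_0^1\|\nu-\mu\|_{\mu_t}\,dt.\tag5$$
We now prove two bounds on the seminorm that hold for every $\mu$.

*Step 1: adding mass at a label $a$.* By symmetry, consider rightward bins. Only bins containing $a$ contribute to $\|\delta_a\|_\mu$. Let $t\in(0,\Lambda]$ be the distance from $a$ to the far end. The definitions give
$$N^{\rm ret}_\mu(\delta_a)\le\begin{cases}1+t-r(y+L,\Delta),&a\text{ in the core},\\1+2t+(\Delta-t)/4,&a\text{ in the tail},\end{cases}$$
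$$N^{\rm trim}_\mu(\delta_a)\le1+\kappa\big[(1-\tau)t+\tau(\Lambda-t)\big]-\big|[a,y+\Lambda)\setminus A\big|.$$
Omit the two savings terms $r$ and $|[a,y+\Lambda)\setminus A|$ for now. The bounds then integrate over $t$ to $\Lambda+\Lambda^2/2+5\Delta^2/8$ and $\Lambda+\kappa\Lambda^2/2$, respectively.

To estimate the savings, fix an anchor whose core contains $a$, and let $c:=y+L-a\in(0,L]$. Neither $c$ nor the core mass $s$ depends on $\Delta$. If the tail is unbalanced relative to $s$, then (4) gives
$$\big|[a,y+\Lambda)\setminus A\big|\ge\min(c,\Delta)=\Delta-(\Delta-c)_+.$$
By Lemma 1, the expected weighted saving at this anchor is at least $\frac23\Gamma-\frac13\mathbb E(\Delta-c)_+$. Integrating over $c$ gives $\frac23L\Gamma-\frac16\mathbb E\Delta^2$.

Using $\mathbb E\Lambda^2\le\bar\Lambda^2+\mathbb E\Delta^2$, together with (2) and (3),
$$\begin{aligned}2\|\delta_a\|_\mu&\le2\bar\Lambda+\bar\Lambda^2+\tfrac{13}6\mathbb E\Delta^2+\tfrac13\mathbb E[(\kappa-1)\Lambda^2]-\tfrac43L\Gamma\\&\le2\bar\Lambda+\bar\Lambda^2-3.53\epsilon\ =\ 2\bar\Lambda+2+2.88\epsilon.\end{aligned}\tag6$$

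*Step 2: moving mass from $a$ to $b>a$.* For $v=\delta_b-\delta_a$, each absolute value in the seminorms has the form $|g(b)-g(a)|$ for a step function $g$. It is at most the total size of the jumps of $g$ in $[a,b]$. Integrating over anchors gives
$$\|\delta_b-\delta_a\|_\mu\le\int_a^b\sigma(z)\,dz,$$
where $\sigma(z)$ is the expected weighted density of jumps at $z$. For fixed $\Delta$, the contributions are as follows.

1. *The term $|v(I)|$.* The two ends of the bin contribute $2$ under either rule.

2. *Jumps at the integration variable, $x=z$.* The trim rule contributes at most $\kappa\Lambda$. The retreat rule has weight $1$ in the core and $2(1-p(z))$ in the tail. By the pairing, it contributes at most $\Lambda$.

3. *Other jumps of the trim rule.* The bin anchored at $z$ contributes $\kappa(1-\tau)|A|$. The bin whose far end is $z$ contributes at most $\kappa\tau\Lambda$. The sum is at most $\kappa\Lambda-|I\setminus A|$, with $I$ anchored at $z$.

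4. *The anchor, under the retreat rule.* The rightward bin anchored at $z$ contributes $\int_I(1-p)=\Lambda-r(z+L,\Delta)$. The leftward bin is symmetric.

5. *The ends of a tail, under the retreat rule.* Consider the window $[z,z+\Delta)$. As the tail of a rightward bin, it contributes $\int(1-p)^2$ at $z$. As the tail of a leftward bin, it contributes $\int p(1-p)$. The sum is $\Delta-r(z,\Delta)$. Both directions have probability $1/2$, so we may charge this sum to the rightward bin anchored at $z$. The window to the left of $z$ is charged symmetrically.

Consider the rightward bin anchored at $z$, with core mass $s$, and call $[z,z+\Delta)$ its *head*. The head has mass at most $s$. If it is unbalanced relative to $s$, its mass must therefore be at most $\tau s$, and $A$ misses it. Together with (4) and $L\ge2\Delta$, this gives
$$|I\setminus A|\ge\Delta\,\mathbf 1_{(\text{head unbalanced})}+\Delta\,\mathbf 1_{(\text{tail unbalanced})}.$$

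Apply Lemma 1 to both the head and the tail, and do the same for leftward bins. Summing the five contributions with the rule weights gives
$$\sigma(z)\le2+2\bar\Lambda+\tfrac23\Big(\mathbb E[(\kappa-1)\Lambda]+\mathbb E\Delta-2\Gamma\Big)\le2\bar\Lambda+2+2.88\epsilon.\tag7$$

*Step 3: combining the bounds.* Use (6) when $|a-b|\ge1$ and (7) otherwise. In both cases,
$$\|\delta_b-\delta_a\|_\mu\le(2\bar\Lambda+2+2.88\epsilon)\,d(a,b).$$
Write $\nu-\mu$ as the average of $\delta_b-\delta_a$ under an optimal coupling. Then (5) gives $\mathbb E\,d(X_\mu,X_\nu)\le\rho\,\mathrm{EMD}(\mu,\nu)$, where
$$\rho=2+\frac{2+2.88\epsilon}{\sqrt{2+6.41\epsilon}}\le2+\sqrt{2-0.64\epsilon}\le2+\sqrt2-0.22\epsilon<2+\sqrt2-10^{-5}.\qquad\blacksquare$$

### A.3 Proof of Theorem 3

Fix a large integer $q$ and let $\eta:=1/q$. Take $N$ *islands* of labels. Each is a translate of $\{0,1/q,2/q,\dots,q\}$, and distinct islands are at least $1$ apart. Below, $o(1)$ refers to $N\to\infty$ with $q$ fixed.

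Create a vertex for each nonempty label set $S$, with unary cost $0$ on $S$ and $2$ elsewhere. The LP solution gives this vertex the uniform distribution on $S$, so $\mathsf U=0$.

Draw a random set $S$ independently across islands. In each island, take a uniform singleton $\{a\}$ with probability $\eta$, and a uniform pair $\{a,a+1\}$ otherwise. There are $n_1=q^2+1$ singletons and $n_2=q^2-q+1$ pairs. Any two distinct points of $S$ have $d$-distance $1$.

We use a gadget based on the Potts gap instance of Kleinberg and Tardos (2002). For $T\subseteq S$, it joins every two of the vertices $S\setminus\{x\}$, $x\in T$, with weight $1/|T|$. It also joins each of them to $S$ with weight $2/\sqrt{|T|}$. Its LP cost is at most $(|T|/2+2\sqrt{|T|})/(|S|-1)$.

For each $S$, add the following edges, with all weights multiplied by $\Pr(S)$:

1. The gadget on the points in pairs, scaled by $1/(1-\eta)$.
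2. The gadget on the singleton points, scaled by $1/(2\eta)$.
3. For each singleton at a position $a<q$ within its island, an edge of weight $q/(2\eta)$ to the set in which $a$ is replaced by $a+1/q$.

Since $|S|/N$ concentrates at $2-\eta$, the LP cost is at most
$$\frac{1+1/4+1/2}{2-\eta}+o(1)=\frac78+O(1/q)+o(1).$$

Now consider a labeling of energy less than $2$. It gives every set one of its own points. In a gadget with $T\neq\emptyset$, suppose that $t$ of the vertices $S\setminus\{x\}$ disagree with $S$. If $t>\sqrt{|T|}$, the edges to $S$ cost at least $2$. Otherwise, the other edges cost at least $t(1-1/\sqrt{|T|})$. The gadget thus costs at least $\min(t,2)-2/\sqrt{|T|}$.

Let $e_i(a)$ indicate that the chosen label lies in island $i$ when that island's part of $S$ is replaced by $\{a\}$. Define $e_i(a,a+1)$ in the same way for pairs. With $a$ uniform in the first two expressions, put
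$$P_1:=\sum_i\mathbb E\,e_i(a),\qquad P_2:=\sum_i\mathbb E\,e_i(a,a+1),\qquad D:=\frac q{n_1}\sum_i\sum_{a<q}\mathbb E\,|e_i(a)-e_i(a+1/q)|.$$
Exactly one island contains the chosen label, so $\eta P_1+(1-\eta)P_2=1$.

*Family 1.* Suppose the chosen label is $a$, from the pair $\{a,a+1\}$. Removing $a$ changes the label. Removing $a+1$ also changes it, unless $e_i(a)=1$. The case of $a+1$ is symmetric. Hence $\min(t,2)$ is at least the sum, over islands holding pairs, of
$$2e_i(a,a+1)-\max\big(e_i(a),e_i(a+1)\big).$$
Write $\max(e,e')=(e+e'+|e-e'|)/2$, and split the difference into $q$ steps. This family costs at least $2P_2-\frac{n_1}{n_2}(P_1+D/2)-o(1)$.

*Family 2.* Removing a chosen singleton changes the label. This family costs at least $P_1/2-o(1)$.

*Family 3.* An edge whose endpoint indicators are $e,e'$ has label distance at least $(1-1/q)|e-e'|+\max(e,e')/q$. Along a path of $n_1$ binary values, the sum of adjacent maxima is at least $1-1/n_1$ times the sum of the values. This family therefore costs at least $(1-1/q)(D+P_1)/2$.

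The last bound gives $D+P_1\le8$, and hence $P_2\ge1-8\eta$. Adding the three families, the energy is at least $2-O(1/q)-o(1)$. Letting $N\to\infty$ and then $q\to\infty$ gives the ratio $2/(7/8)=16/7$. $\blacksquare$

### A.4 Proof of Theorem 4

We differentiate a rounding through its cut boundaries, in the spirit of Cheeger and Kleiner (2010). For convenience, use the labels $\{1,\dots,k\}$ with $d(x,y)=\min(|x-y|,M)$, where $k=M^3$ and $M$ is a large integer.

Suppose that every LP solution has a labeling of energy at most $\mathsf U+\rho\mathsf P$. Then every finite family of distributions has a random labeling with
$$\Pr(X_\mu=x)\le\mu(x),\qquad\mathbb E\,d(X_\mu,X_\nu)\le\rho\,\mathrm{EMD}(\mu,\nu).$$
Otherwise, a separating hyperplane would supply nonnegative costs and weights contradicting the supposition. The marginal inequalities must be equalities.

Fix an open cube $Q$ in the relative interior of the probability simplex. Apply the above to increasingly fine grids in $Q$, and extend each labeling to be constant on grid cells. The expected total perimeter of the label regions is uniformly bounded. By BV compactness, the laws are tight in $L^1(Q)$.

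A subsequential limit $X$ has finite expected perimeter and the correct marginals almost everywhere. For $v=\delta_b-\delta_a$ and $h>0$, it satisfies
$$\mathbb E\int_{Q\cap(Q-hv)}d\big(X(\mu),X(\mu+hv)\big)\,d\mu\le\rho\,h\,d(a,b)\,|Q|.\tag8$$

We use three standard facts about finite partitions into sets of finite perimeter (Ambrosio et al., 2000, Sections 3.11 and 4.4):

- Up to surface measure zero, the essential boundaries consist of interfaces between two labels $x<y$, with a unit normal $\mathbf n$ pointing toward $y$.
- For any function $\phi$ on labels, the distributional gradient of $\phi\circ X$ is $(\phi(y)-\phi(x))\,\mathbf n$ times surface measure.
- On almost every line in a given direction, $X$ is piecewise constant and jumps where the line crosses these interfaces.

Here $\mathbf n\in\mathbb R^k$ has coordinate sum zero. Let $\mathcal J$ be the measure on triples $(x,y,\mathbf n)$ given by expected surface measure divided by $|Q|$. Letting $h\to0$ in (8), Fatou's lemma and the area formula give
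$$\int d(x,y)\,|\mathbf n_b-\mathbf n_a|\,d\mathcal J\le\rho\,d(a,b).\tag9$$
Differentiating the identity $\mathbb E\,\phi(X(\mu))=\sum_x\phi(x)\mu(x)$ gives
$$\int(\phi(y)-\phi(x))\,\mathbf n_a\,d\mathcal J=\phi(a)-\frac1k\sum_x\phi(x).\tag{10}$$

With $t$ the distance from $x$ to $a$ modulo $k$, define
$$\phi_a(x):=2\cdot\mathbf 1_{(t=0)}+2(1-t/M)_++2(1-t/M^2)_+.$$
We claim that for all $x\ne y$ and all $\mathbf n\in\mathbb R^k$, with indices modulo $k$,
$$\Big|\sum_a\mathbf n_a\big(\phi_a(y)-\phi_a(x)\big)\Big|\le\big(1+O(1/M)\big)\frac{d(x,y)}M\Big[\frac1k\sum_{a,b}|\mathbf n_a-\mathbf n_b|+M\sum_a|\mathbf n_{a+1}-\mathbf n_a|\Big].\tag{11}$$

Both sides are unchanged when a constant is added to $\mathbf n$. By decomposing into level sets and taking complements, it suffices to treat $\mathbf n=\mathbf 1_E$ with $0<|E|\le k/2$. Put $j:=\min(|E|,4M^2)$. At most $j$ terms on the left are nonzero, and the bracket is at least $2j(1-4/M)+2M$.

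If $|x-y|\le M$, the left side is at most $2+2j\,d(x,y)(1/M+1/M^2)$. Otherwise $d(x,y)=M$, and the left side is at most $2+2M+2j$. Since $d(x,y)\ge1$, both cases give (11).

Finally, integrate (11) against $\mathcal J$. By (10), the left side integrates to at least $k(6-O(1/M))$. By (9), the right side integrates to at most $(1+O(1/M))\,\rho\,(2k+M)$. Letting $M\to\infty$ gives $\rho\ge3$. $\blacksquare$
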